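\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Note on the Rahmati--Duman Inequality for the Binary Deletion Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary deletion channel drops each input bit independently with probability $d$, and its capacity $C(d)$ is unknown. For $d=\lambda d_1+(1-\lambda)d_2$, Rahmati and Duman bounded $C(d)$ by $\lambda C(d_1)+(1-\lambda)C(d_2)$ plus an explicit entropy term, by splitting the channel into two parallel subchannels. In this paper, we give a short proof of their inequality, for all values of the parameters, which needs no such splitting. We delete some more bits from the output, and bound the information lost by guessing a binary string from one of its subsequences. The proof also shows that one of the two capacity terms is unnecessary: if $\lambda(1-d_1)\geq(1-\lambda)(1-d_2)$, the inequality holds without $(1-\lambda)C(d_2)$. The same argument covers binary deletion/substitution channels and mixtures of more than two binary deletion channels.
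\end{abstract}

\section{Introduction}

The binary i.i.d.\ deletion channel is a basic model for the loss of synchronization. Each input bit is dropped independently with probability $d$, and the receiver sees the remaining bits in order, without their positions. Let $I_N(d)$ be the maximum of $I(X;Y)$ over all distributions of the input $X\in\{0,1\}^N$, where $Y$ is the output. By Dobrushin's coding theorem~\cite{dobrushin}, the capacity is
\begin{equation}\label{eq:cap}
C(d)=\lim_{N\to\infty}\frac{I_N(d)}{N}.
\end{equation}
No closed form is known for this limit; see~\cite{survey} for a survey of bounds.

Dalai~\cite{dalai} conjectured that $C(d)$ is convex. Rahmati and Duman~\cite{note,fragmentation} proved that it is convex up to an explicit entropy term; this is inequality~\eqref{eq:RD} below. The only proof of the full inequality that we know of is their fragmentation argument, which is also described in~\cite{survey}. It routes each bit through one of two parallel subchannels, with deletion probabilities $d_1$ and $d_2$, and gives the receiver both outputs and the pattern in which they interleave. The mutual information then splits into three terms. In~\cite{note}, two of them are bounded with a finite-length estimate from~\cite{fertonani}, and the third with the joint distribution of the two output lengths and two applications of Jensen's inequality. The special case $d_2=1$ is much easier. It has a separate short proof in~\cite{note}, and has recently been proved again in~\cite[Lemma~11.1]{papailiopoulos} and~\cite[Corollary~2]{aghajan}.

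In this paper, we reduce the full inequality to that easy special case. The entropy term, which in~\cite{note} pays only for the interleaving pattern, turns out to pay for the bits of the subchannel with the smaller output rate as well. The reason is that when a binary string is matched greedily against one of its subsequences, each mismatch reveals the value of the mismatched bit. Hence there is no second subchannel to analyze, no interleaving pattern and no joint distribution of lengths, and the bound that results has one term fewer. We use only~\eqref{eq:cap} and basic properties of entropy.

The ingredients have clear precedents. Greedy matching underlies the classical count of the supersequences of a string~\cite{chvatal}, which Diggavi and Grossglauser~\cite{diggavi} used to lower bound $C(d)$ with random codes. Bounding the information lost in a stage placed after the channel is the approach of~\cite{noisy} for substitutions and other memoryless noise. Aghajan and Duman~\cite{aghajan} place repetition stages before and after the channel, and their Eqn.~(7) is the chain rule bound that we use in~\eqref{eq:chain}. Our contribution is to apply greedy matching to a second deletion stage, for an arbitrary input distribution, and to observe that this gives the inequality of~\cite{note} in a stronger form.

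Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:general} treats substitutions and mixtures of more than two channels, Section~\ref{sec:bounds} relates the argument to known capacity bounds, and Section~\ref{sec:conclusions} concludes.

\section{Main Theorem}\label{sec:main}

Logarithms are to base $2$, with $0\log0=0$. We write $H_b$ for the binary entropy function and $|Y|$ for the length of a string $Y$. The first assertion below is~\cite[Theorem~1]{note}, and the second is the stronger form.

\begin{theorem}\label{thm:main}
Let $\lambda,d_1,d_2\in[0,1]$ and $d=\lambda d_1+(1-\lambda)d_2$. The capacity of the binary i.i.d.\ deletion channel satisfies
\begin{align}
C(d)\leq{}&\lambda C(d_1)+(1-\lambda)C(d_2)+(1-d)\log(1-d)\nonumber\\
&-\lambda(1-d_1)\log(\lambda(1-d_1))-(1-\lambda)(1-d_2)\log((1-\lambda)(1-d_2)).\label{eq:RD}
\end{align}
Moreover, if $d<1$ and $\alpha=\lambda(1-d_1)/(1-d)$ is at least $1/2$, then
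\begin{equation}\label{eq:strong}
C(d)\leq\lambda C(d_1)+(1-d)H_b(\alpha).
\end{equation}
\end{theorem}

\begin{proof}
If $d=1$, then $C(d)$ and the three logarithmic terms vanish, so~\eqref{eq:RD} holds. If $d<1$, then $1-\alpha=(1-\lambda)(1-d_2)/(1-d)$, and these three terms add up to $(1-d)H_b(\alpha)$. Exchanging $(\lambda,d_1)$ with $(1-\lambda,d_2)$ preserves~\eqref{eq:RD} and replaces $\alpha$ by $1-\alpha$. We may therefore assume $\alpha\geq1/2$, and it suffices to prove~\eqref{eq:strong}.

Send any random $X\in\{0,1\}^N$ through the channel with deletion probability $d$, and let $Y$ be the output. Form $Z$ by keeping each bit of $Y$ independently with probability $\alpha$. The bits of $X$ reach $Z$ independently with probability $\alpha(1-d)=\lambda(1-d_1)$, so $X\to Z$ is the deletion channel with parameter $d'=1-\lambda(1-d_1)$. By the chain rule and Lemma~\ref{lem:guess} below,
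\begin{equation}\label{eq:chain}
I(X;Y)\leq I(X;Z)+H(Y|Z)\leq I_N(d')+N(1-d)H_b(\alpha)+\log(N+1).
\end{equation}
Maximizing over the distribution of $X$ and using~\eqref{eq:cap}, we get
\begin{equation}\label{eq:after}
C(d)\leq C(d')+(1-d)H_b(\alpha).
\end{equation}
Finally, $C(d')\leq\lambda C(d_1)$ by Lemma~\ref{lem:before} below.
\end{proof}

It remains to prove the two lemmas.

\begin{lemma}\label{lem:guess}
Let $Y$ and $Z$ be random binary strings such that $|Y|\leq N$ and $Z$ is a subsequence of $Y$. If $E|Z|=\alpha E|Y|$ with $1/2\leq\alpha\leq1$, then
\[
H(Y|Z)\leq H_b(\alpha)\,E|Y|+\log(N+1).
\]
\end{lemma}

\begin{proof}
If $\alpha=1$, then $Z=Y$ almost surely, so assume $\alpha<1$. Read $Y$ from left to right, guessing each bit before seeing it: when $k$ guesses have been right so far, guess $Z_{k+1}$ (or $0$ if $k\geq|Z|$). Let $G$ be the string of length $|Y|$ that records a $1$ for each right guess and a $0$ for each wrong one.

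A wrong guess of a bit reveals that bit, so $Y$ can be rebuilt from left to right from $Z$ and $G$. Also, $G$ has at least $|Z|$ ones. Indeed, if $Z$ occurs in $Y$ at positions $j_1<j_2<\cdots$, then at least $k$ of the first $j_k$ guesses are right: by induction at least $k-1$ are right before position $j_k$, and if exactly $k-1$ are, the guess at $j_k$ is $Z_k=Y_{j_k}$.

Let $Q$ be the distribution of a string whose length is uniform on $\{0,\dots,N\}$ and whose bits are independently $1$ with probability $\alpha$. Since $\alpha\geq1-\alpha$, we have $Q(G)\geq\alpha^{|Z|}(1-\alpha)^{|Y|-|Z|}/(N+1)$. Entropy is at most cross entropy, so
\[
H(Y|Z)\leq H(G)\leq E\{-\log Q(G)\}\leq H_b(\alpha)\,E|Y|+\log(N+1).\qedhere
\]
\end{proof}

The second lemma is the known special case $d_2=1$. We prove it by the same random selection of input bits as in~\cite{note,papailiopoulos}.

\begin{lemma}\label{lem:before}
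For $\lambda,d_1\in[0,1]$, we have $C(1-\lambda(1-d_1))\leq\lambda C(d_1)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. By~\eqref{eq:cap}, there is a constant $K$ such that $I_n(d_1)\leq n(C(d_1)+\epsilon)+K$ for all $n\geq0$. Form $U$ by keeping each bit of $X\in\{0,1\}^N$ independently with probability $\lambda$, and send $U$ through the channel with deletion probability $d_1$ to get $Z$. Then $X\to Z$ is the deletion channel with parameter $1-\lambda(1-d_1)$. The length $L=|U|$ has mean $\lambda N$ and is independent of $X$, and $X\to U\to Z$ is a Markov chain given $L$. Hence
\[
I(X;Z)\leq I(X;Z|L)\leq I(U;Z|L)\leq E\{I_L(d_1)\}\leq\lambda N(C(d_1)+\epsilon)+K.
\]
Maximize over the distribution of $X$, divide by $N$, and let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Some Generalizations}\label{sec:general}

Rahmati and Duman extend~\eqref{eq:RD} in two directions~\cite[Section~III]{note}. Both extensions follow from the argument above, again with a single capacity term.

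\subsection{The Deletion/Substitution Channel}

This binary channel acts on each bit independently, deleting it with probability $d$, flipping it with probability $f$, and delivering it unchanged otherwise. Its capacity $C(d,f)$ is given by the analogue of~\eqref{eq:cap}~\cite{dobrushin}.

\begin{corollary}
Let $(d_1,f_1)$ and $(d_2,f_2)$ be the parameters of two such channels, let $\lambda\in[0,1]$, and let $(d,f)=\lambda(d_1,f_1)+(1-\lambda)(d_2,f_2)$. If $d<1$ and $\alpha=\lambda(1-d_1)/(1-d)\geq1/2$, then
\[
C(d,f)\leq\lambda C(d_1,f_1)+(1-d)H_b(\alpha).
\]
\end{corollary}

\begin{proof}
Let $Y$ be the output of the $(d,f)$ channel. Form $Z$ by keeping, independently, each flipped bit of $Y$ with probability $\lambda f_1/f$ and each unflipped bit with probability $\lambda(1-d_1-f_1)/(1-d-f)$. These ratios are at most $1$, and a ratio with zero denominator is never used. Then $X\to Z$ is the $(d',\lambda f_1)$ channel, where $d'=1-\lambda(1-d_1)$, and $E|Z|=\alpha E|Y|$. Neither step of~\eqref{eq:chain} requires $X\to Y\to Z$ to be a Markov chain, so $C(d,f)\leq C(d',\lambda f_1)+(1-d)H_b(\alpha)$. The proof of Lemma~\ref{lem:before}, with $U$ sent through the $(d_1,f_1)$ channel, gives $C(d',\lambda f_1)\leq\lambda C(d_1,f_1)$.
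\end{proof}

As before, the case $d=1$ is trivial and $\alpha\geq1/2$ can be arranged by relabeling, so this implies~\cite[Corollary~1]{note}.

\subsection{Mixtures of More Than Two Channels}

\begin{corollary}
Let $d=\sum_{p=1}^P\lambda_pd_p<1$ be a convex combination of $d_1,\dots,d_P\in[0,1]$. Put $\alpha_p=\lambda_p(1-d_p)/(1-d)$, and label the channels so that $\alpha_1$ is largest. Then
\[
C(d)\leq\lambda_1C(d_1)-(1-d)\sum_{p=1}^P\alpha_p\log\alpha_p.
\]
\end{corollary}

\begin{proof}
Let $A=-\sum_p\alpha_p\log\alpha_p$. If $\alpha_1\geq1/2$, apply~\eqref{eq:strong} with $\lambda=\lambda_1$, merging the other channels into one, and use $H_b(\alpha_1)\leq A$. Otherwise $A\geq-\log\alpha_1>1$, while Lemma~\ref{lem:before} gives $C(d)\leq(1-d)C(0)=1-d$.
\end{proof}

Adding the nonnegative terms $\lambda_pC(d_p)$ for $p\geq2$ recovers~\cite[Eqn.~(16)]{note}.

\section{Relation to Bounds on the Deletion Channel Capacity}\label{sec:bounds}

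Since $C(d_2)\geq0.1185(1-d_2)$~\cite{mitzenmacher}, the right side of~\eqref{eq:strong} is strictly smaller than that of~\eqref{eq:RD} whenever $1/2\leq\alpha<1$. The numerical applications in~\cite{note,pinto}, such as $C(d)\leq0.4143(1-d)$ for $d\geq0.65$, use the case $\alpha=1$. There the two inequalities coincide, so those bounds are unchanged.

The intermediate step~\eqref{eq:after} carries lower bounds to larger deletion probabilities. Its proof applies to any $\alpha\in[1/2,1]$ with $1-d'=\alpha(1-d)$, and gives
\[
C(d')\geq C(d)-(1-d)H_b\!\left(\frac{d'-d}{1-d}\right),\qquad 0\leq d<1,\quad d\leq d'\leq\frac{1+d}{2}.
\]
For $d=0$, this is the classical bound $C(d')\geq1-H_b(d')$ for $d'\leq1/2$ (see~\cite{diggavi,survey}).

\section{Conclusions}\label{sec:conclusions}

We have derived the Rahmati--Duman inequality from two facts about deletion channels in series. Keeping each input bit with probability $\lambda$ multiplies the capacity by at most $\lambda$, and keeping each output bit with probability $\alpha\geq1/2$ loses at most $H_b(\alpha)$ bits per output bit. Choosing $\alpha$ so that the two operations give the same channel proves the inequality with one capacity term removed. The guessing argument uses the binary alphabet, which is the setting of the original theorem. The entropy term remains, so the argument does not settle Dalai's convexity conjecture.

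\end{document}
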